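# Approximation Thresholds for the Traveling Purchaser Problem with Few Suppliers per Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The traveling purchaser problem contains both set cover and the traveling salesman problem (TSP). We ask how the two difficulties combine when travel costs are metric and every product is sold in at most $f$ markets, for a fixed $f\ge2$. LP rounding gives a ratio of about $3f/2$, while the known lower bound, inherited from vertex cover, is $f$.

Assuming the Unique Games Conjecture, a proof of which was released in 2026, we show that every ratio below $4f/3$ is NP-hard. This holds even on series-parallel networks, where the TSP itself is easy, and there we give a matching $4f/3$-approximation. Under the same assumption, we show that the threshold on planar networks, and on networks of any fixed treewidth, equals the worst-case ratio between a tour and a fractional cover by tours.

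## 1 Introduction

**Problem.** In the traveling purchaser problem (TPP) we have a set $M$ of markets, a home market $r\in M$ and a set $N$ of products. Product $i$ is sold by a nonempty set $M_i\subseteq M$ of *suppliers*, at price $d_{ij}\ge0$ in market $j\in M_i$. The markets are the vertices of a *network*, a connected undirected graph $G=(M,E)$ with rational lengths $c_e\ge0$. A *tour* is a closed walk from $r$, possibly with no edges. By shortcutting, this is equivalent to using the shortest-path metric of $G$. We seek a tour, and a supplier on it for each product, minimizing travel cost plus purchase cost.

We write $f$-TPP for the case $|M_i|\le f$, where $f\ge2$ is a fixed integer. For $K\subseteq M$, let $\mathrm{tsp}(K)$ be the length of a shortest tour visiting $K$.

**Applications.** Short supplier lists occur when a manufacturer has qualified only two or three sources for each part, or when each user of a ring network can be attached to only a few hubs. The parameter $f$ also interpolates between the two special cases emphasized by Ravi and Salman [RS 99]. One supplier per product gives the TSP, and arbitrarily many give set cover. In between, the purchaser must both select and route. We ask whether routing makes the problem harder to approximate than selection alone, even on networks where optimal routes are easy to compute.

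**Hardness.** We call a problem *UG-hard* if it is NP-hard provided that the Unique Games Conjecture [Kho 02] holds. A proof of the conjecture is given in the preprint [OAI 26], so by that result "UG-hard" may be read as "NP-hard" throughout. A problem has *threshold* $\Gamma$ if every ratio above $\Gamma$ is achievable in polynomial time and every ratio below $\Gamma$ is UG-hard.

On a star with zero prices, $f$-TPP is vertex cover in hypergraphs with edges of size at most $f$. Hence every ratio below $f$ is UG-hard, by Khot and Regev [KR 08]. We know of no larger lower bound in the literature.

**Related Work.** Ravi and Salman [RS 99] gave a poly-logarithmic approximation for the metric TPP and its bicriteria version, by filtering an LP solution. With zero prices, $f$-TPP is the errand scheduling problem, or generalized TSP, with groups of size at most $f$. Slavík [Sla 97] approximated it within $3f/2$. The factor $3/2$ comes from rounding the subtour LP. The integrality gap $\gamma$ of that LP lies in $[4/3,3/2)$ [KKO 23] and is conjectured to be $4/3$.

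Integrality gaps have been turned into UG-hardness by Raghavendra [Rag 08] for constraint satisfaction, and by Kumar et al. [KMTV 11] for monotone constraints over ordered alphabets. Our reduction follows this idea. It uses the long code and the intersecting families of [KR 08], and it varies the bias as Dinur and Safra [DS 05] do. The new ingredient is that the symbols of the code are tours of a fixed network. One hidden labeling then solves many vertex cover instances at once, in a correlated way that lets their solutions share travel.

**Our Results.** For every fixed $f\ge2$ we prove the following.

- Every ratio below $4f/3$ is UG-hard for $f$-TPP, even on series-parallel networks (those with no $K_4$ minor) with zero prices. On these networks the threshold is exactly $4f/3$ (Corollaries 1 and 2). With two suppliers per product it is $8/3$.
- For every class $\mathcal G$ of graphs closed under gluing at a vertex, every ratio below a combinatorial constant $\Gamma_f(\mathcal G)$ is UG-hard (Theorem 2).
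- This constant is the threshold if the class also admits an approximation scheme for the prize-collecting TSP (Theorem 3). Planar graphs and graphs of bounded treewidth are examples.

The TSP through any set of markets is polynomially solvable on series-parallel networks [CFN 85]. So the extra factor $4/3$ does not come from the hardness of the TSP. It is the familiar integrality gap, which a choice between two suppliers turns into a computational barrier.

For arbitrary metrics we do not determine the threshold. It lies between $4f/3$ and $3f/2$, and a polynomial-time rounding that proves the $4/3$ conjecture would make our lower bound tight.

## 2 Bicriteria Purchasing with Few Suppliers

In the bicriteria problem we minimize travel cost subject to a budget $D$ on purchase cost. An $(\alpha,\beta)$-approximation spends at most $\alpha D$ on purchases and at most $\beta$ times the optimum on travel. This section supplies the upper bounds. It adds prices to Slavík's rounding and combines it with known polyhedral results.

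### 2.1 Formulation

We use the relaxation of [RS 99], written on the edges of $G$. Here $\delta(S)$ is the set of edges leaving $S$.

$$
\begin{aligned}
\min\ & c\cdot z\\
\text{s.t. }& \textstyle\sum_{i}\sum_{j\in M_i} d_{ij}x_{ij}\le D && &&(1)\\
& \textstyle\sum_{j\in M_i}x_{ij}=1 && i\in N &&(2)\\
& z(\delta(S))\ge 2\textstyle\sum_{j\in M_i\cap S}x_{ij} && i\in N,\ S\subseteq M\setminus\{r\} &&(3)\\
& x,z\ge0 .
\end{aligned}
$$

A solution of the TPP within budget gives a feasible point, with $z_e$ the number of traversals of $e$. Constraints (3) are separated by minimum cuts, so an optimum $(\hat x,\hat z)$ can be found in polynomial time. For $K\subseteq M$ let

$$P(K)=\{z\ge0:\ z(\delta(S))\ge2\text{ for all }S\subseteq M\setminus\{r\}\text{ with }S\cap K\neq\emptyset\},$$

and let $\mathrm{lp}(K)$ be the minimum of $c\cdot z$ over $P(K)$.

### 2.2 Filtering

Fix $0<\theta\le1/f$. Buy each product $i$ from its cheapest supplier $j$ with $\hat x_{ij}\ge\theta$. Such a supplier exists by (2). Let $K$ be the set of chosen markets.

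**Lemma 1.** *The purchase cost is at most $\sum d_{ij}\hat x_{ij}/(1-(f-1)\theta)$, and $\mathrm{lp}(K)\le c\cdot\hat z/\theta$.*

*Proof.* At most $f-1$ suppliers of $i$ are cheaper than the chosen one, and each has value below $\theta$. So the LP buys at least a $1-(f-1)\theta$ fraction of $i$ at the chosen price or more. By (3), $\hat z/\theta\in P(K)$. ∎

### 2.3 Transformation to a Tour

**Lemma 2.** *In a series-parallel network, a tour through $K$ of length at most $\frac43\mathrm{lp}(K)$ can be found in polynomial time.*

*Proof.* On series-parallel graphs the Steiner cut polyhedron $P(K)$ has integral vertices [BM 97, DM 00]. Compute an optimal vertex $z$ and take $z_e\le2$ copies of each edge $e$. Every other market of $K$ is joined to $r$ by two edge-disjoint paths. Delete all bridges, and let $H$ be the component containing $r$. It is bridgeless, contains $K$, and has length at most $\mathrm{lp}(K)$. We may assume that it has an edge.

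The remaining step is the $4/3$ bound of Monma, Munson and Pulleyblank [MMP 90], whose proof we recall. Replace each vertex of degree $k$ in $H$ by a cycle of $k$ zero-length edges, attaching one old edge to each new vertex. The resulting multigraph is cubic and bridgeless, so every odd vertex set is left by at least three edges. The all-$\frac13$ vector therefore lies in its perfect matching polytope [Edm 65]. Duplicating a minimum perfect matching adds at most a third of the length and makes all degrees even. An Euler tour, with the new cycles contracted, is the required tour. ∎

**Lemma 3.** *In any network, $\mathrm{tsp}(K)\le\gamma\,\mathrm{lp}(K)$, and a tour through $K$ of length at most $\frac32\mathrm{lp}(K)$ can be found in polynomial time.*

*Proof.* By the parsimonious property [GB 93], $\mathrm{lp}(K)$ is at least the value of the subtour LP for the shortest-path metric on $K\cup\{r\}$. Christofides' algorithm is within $3/2$ of that value [Wol 80]. ∎

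Let $\kappa=4/3$ for series-parallel networks and $\kappa=3/2$ otherwise. The latter can be lowered by $10^{-36}$ using [KKO 23]. Lemmas 1–3 with $\theta=\epsilon/((1+\epsilon)(f-1))$ give the following theorem.

**Theorem 1.** *For $0<\epsilon\le f-1$, the bicriteria $f$-TPP has a polynomial-time $\big(1+\epsilon,\ \kappa(f-1)(1+\frac1\epsilon)\big)$-approximation.*

For the single objective, move the left side of (1) into the objective and take $\theta=1/f$.

**Corollary 1.** *The $f$-TPP has a polynomial-time $4f/3$-approximation on series-parallel networks and a $3f/2$-approximation on all networks.*

## 3 Thresholds for Classes of Networks

Let $\mathcal G$ be a class of connected graphs, at least one of which has an edge. A network over $\mathcal G$ is a member of $\mathcal G$ with arbitrary lengths and an arbitrary home. The class is *closed under gluing* if identifying one vertex from each of two disjoint members gives a member. Trees, series-parallel graphs, graphs of treewidth at most $k$ and planar graphs are such classes.

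**Definition 1.** *A* rota *for $K$ is a probability distribution $\mu$ on tours under which each market of $K$ is visited with probability at least $1/f$. Its cost $c(\mu)$ is the expected length of a tour. Let*

$$\Gamma_f(\mathcal G)=\sup\frac{\mathrm{tsp}(K)}{c(\mu)},$$

*taken over networks over $\mathcal G$, sets $K$ with $\mathrm{tsp}(K)>0$, and rotas $\mu$ for $K$.*

Multiplied by $f$, a rota is a fractional cover of $K$ by tours. Such covers are dual to fair cost allocations in TSP games; see [FFHK 98].

**Lemma 4.** *We have $f\le\Gamma_f(\mathcal G)\le\gamma f$. The value is $f$ for trees and $4f/3$ for series-parallel graphs.*

*Proof.* Following an optimal tour through $K$ with probability $1/f$, and staying home otherwise, shows $\Gamma_f\ge f$.

If $\bar z$ is the expected traversal vector of a rota $\mu$, then $f\bar z\in P(K)$. Thus $\mathrm{lp}(K)\le f\,c(\mu)$. The upper bounds follow from Lemmas 2 and 3, and from $\mathrm{tsp}(K)=\mathrm{lp}(K)$ on trees.

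For the series-parallel lower bound we use the standard three-path example. Join $r$ to another vertex by three internally disjoint paths, each with $\ell\ge2$ unit edges, and let $K=M\setminus\{r\}$. Each pair of paths forms a cycle. Follow each of the three cycles with probability $1/(2f)$, and stay home otherwise. This is possible because $f\ge2$, and it is a rota of cost $3\ell/f$.

Now consider a tour through $K$. All degrees in it are even. So the edges of any one path are traversed with the same parity, and the number of odd paths is zero or two. An odd path costs at least $\ell$. An even path has at most one unused edge, so it costs at least $2(\ell-1)\ge\ell$. Hence $\mathrm{tsp}(K)\ge4\ell-2$, and the ratio tends to $4f/3$. ∎

### 3.1 Hardness

A *unique game* is a bipartite multigraph $(U,V,F)$ with a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$ on each edge. A labeling $\Lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\Lambda(u))=\Lambda(v)$. We use the following strong form of the conjecture, which Khot and Regev derived from the usual one [KR 08, Section 3]; see also [BK 10].

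*For all $\eta,\sigma>0$ there is an $R$ for which it is UG-hard to distinguish the following cases, in games where all vertices of $U$ have the same degree.*

- *Yes: some labeling satisfies every edge incident to a set $U'\subseteq U$ with $|U'|\ge(1-\eta)|U|$.*
- *No: every labeling satisfies at most a $\sigma$ fraction of the edges.*

We also need some facts about monotone functions. A $p$-biased set $S\subseteq[R]$ contains each label independently with probability $p$. We write $\mathbb E_p$, $\Pr_p$ and $\mathrm{Var}_p$ for this distribution. For a nondecreasing function $g:2^{[R]}\to[0,1]$, define the influences

$$I^p_a(g)=\mathbb E_p\big[g(S\cup\{a\})-g(S\setminus\{a\})\big],\qquad I^p(g)=\sum_a I^p_a(g).$$

They are linear in $g$. Differentiation gives the Margulis–Russo formula $\frac{d}{dp}\mathbb E_p\,g=I^p(g)$, and therefore

$$\int_0^1 I^p(g)\,dp\le1.\tag{4}$$

**Lemma 5.** *For $s,B>0$ and $0<q<q'<1$ there is a $\tau>0$, independent of $R$, with the following property. If $p\in[q,q']$ and a nondecreasing $g:2^{[R]}\to[0,1]$ has $\mathrm{Var}_p\,g\ge s$ and $I^p(g)\le B$, then $I^p_a(g)\ge\tau$ for some $a$.*

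*Proof.* Let $D_ag$ be $g$ minus its average over coordinate $a$. Talagrand's inequality [Tal 94, Theorem 1.5] states that

$$\mathrm{Var}_p\,g\le A\sum_{a:\,D_ag\ne0}\frac{\|D_ag\|_2^2}{1+\ln(\|D_ag\|_2/\|D_ag\|_1)},$$

where the norms are $p$-biased and $A$ depends only on $q$ and $q'$.

Put $b_a=\|D_ag\|_1=2p(1-p)I_a^p(g)\le I^p_a(g)$. Since $|D_ag|\le1$, we have $\|D_ag\|_2^2\le b_a$. Suppose that all influences are below $\tau<1$. A term with $\|D_ag\|_2\ge b_a^{3/4}$ is at most $4b_a/\ln(1/\tau)$. Any other term is at most $b_a^{3/2}\le b_a\sqrt\tau$. Thus $s\le AB\max\{4/\ln(1/\tau),\sqrt\tau\}$, which fails for small $\tau$. ∎

**The reduction.** Let $\mathcal G$ be closed under gluing, and let $1\le\rho<\Gamma_f(\mathcal G)$. Fix a network $G_0$ over $\mathcal G$, a set $K$ not containing its home, and a rota $\mu_0$ for $K$, such that $L=\mathrm{tsp}(K)$ and $C=c(\mu_0)$ satisfy $L>\rho C$. A cheapest rota is the solution of a finite LP, so we may take $\mu_0$ rational with finite support. Choose a rational $\eta>0$ with

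$$(1-\eta)L>\rho\,(C+2\eta L).\tag{5}$$

Let $W^*$ be a shortest tour through $K$. Let $\mu$ draw from $\mu_0$ with probability $1-\eta$ and return $W^*$ otherwise, and let $\Omega$ be its support. Then $c(\mu)\le C+\eta L$. Put

$$q'=1-1/f,\qquad q=(1-\eta)q',\qquad \Delta=q'-q>0.$$

A tour drawn from $\mu$ misses a market $t\in K$ with some probability $q_t\le q$. For a sequence of tours $\omega\in\Omega^R$, let

$$m_t(\omega)=\{a\in[R]:\ \omega_a\text{ misses }t\}.$$

If $\omega$ is drawn from the product distribution $\mu^R$, then $m_t(\omega)$ is $q_t$-biased.

Given a unique game, we build an instance as follows.

1. For each $u\in U$ and $\omega\in\Omega^R$, take a copy $G_{u,\omega}$ of $G_0$ and multiply its lengths by the *weight* $\mu^R(\omega)/|U|$. The weights sum to one.
2. Identify the homes of all copies. This vertex is the new home.
3. Consider each $t\in K$, each $v\in V$, each sequence of edges $e_k=(u_k,v)$ for $k=1,\dots,f$, and each sequence $\omega^1,\dots,\omega^f\in\Omega^R$. Repetitions are allowed. Whenever
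$$\bigcap_{k=1}^f\pi_{e_k}\big(m_t(\omega^k)\big)=\emptyset,\tag{6}$$
create a product, sold at price zero by the copies of $t$ in $G_{u_1,\omega^1},\dots,G_{u_f,\omega^f}$.

The graph belongs to $\mathcal G$, and each product has at most $f$ suppliers. The instance has polynomial size because $G_0$, $\Omega$, $f$ and $R$ are constants.

**Lemma 6.** *In the Yes case there is a solution of cost at most $C+2\eta L$.*

*Proof.* In $G_{u,\omega}$ follow the tour $\omega_{\Lambda(u)}$ if $u\in U'$, and follow $W^*$ otherwise. The total length is at most $c(\mu)+\eta L\le C+2\eta L$.

Consider a product created in Step 3. If some $u_k\notin U'$, the corresponding supplier is visited. Otherwise $\pi_{e_k}(\Lambda(u_k))=\Lambda(v)$ for all $k$. By (6), some $k$ has $\Lambda(u_k)\notin m_t(\omega^k)$. The tour followed in $G_{u_k,\omega^k}$ then visits $t$. ∎

**Lemma 7.** *There is a $\sigma_0>0$, independent of $R$ and of the game, such that a solution of cost less than $(1-\eta)L$ yields a labeling that satisfies at least a $\sigma_0$ fraction of the edges.*

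*Proof.* The copies meet only at the home, so the solution induces a tour in each copy. A copy in which all of $K$ is visited costs at least $L$ times its weight. The other copies therefore have total weight more than $\eta$. Hence there is a $t\in K$ that is missed in copies of total weight at least $\xi=\eta/|K|$. Fix this $t$.

For $u\in U$, let $h_u(S)=1$ if there is an $\omega$ with $m_t(\omega)\subseteq S$ such that the solution misses $t$ in $G_{u,\omega}$. Otherwise let $h_u(S)=0$. For $v\in V$, let $g_v(S)$ be the average of $h_u(\pi_e^{-1}(S))$ over the edges $e=(u,v)$ at $v$. All these functions are nondecreasing.

Draw a uniform edge $e=(u,v)$ and, independently, a uniform $p\in[q,q']$. Note that $u$ is uniform in $U$. Call $v$ *good* if $\mathbb E_q\,g_v\ge\xi/2$. Let $\tau$ be given by Lemma 5 for $s=\xi^2/(4f)$ and $B=2/\Delta$, and put $\zeta=\xi\tau/8$. Let $a(v,p)$ be the least label maximizing $I^p_a(g_v)$. We establish three claims.

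*Claim 1:* The vertex $v$ is good with probability at least $\xi/2$.

*Claim 2:* If $v$ is good, then $\mathrm{Var}_p\,g_v\ge s$ for all $p\in[q,q']$.

*Claim 3:* With probability at least $\zeta$, the label $b=\pi_e^{-1}(a(v,p))$ has $I^p_b(h_u)\ge\tau/2$.

*Proof of Claim 1:* If $t$ is missed in $G_{u,\omega}$, then $h_u(m_t(\omega))=1$. So the average of $\mathbb E_{q_t}h_u$ over $u$ is at least $\xi$. By monotonicity the same holds at bias $q$. Permutations preserve the biased distribution, so $\mathbb E_q\,g_v$ has mean at least $\xi$. Since it is at most one, the claim follows.

*Proof of Claim 2:* Let $S_1,\dots,S_f$ have empty intersection, and suppose that $g_v(S_k)>0$ for all $k$. Then for each $k$ there are an edge $e_k=(u_k,v)$ and a sequence $\omega^k$ such that $\pi_{e_k}(m_t(\omega^k))\subseteq S_k$ and $t$ is missed in $G_{u_k,\omega^k}$. These satisfy (6), so they define a product with no visited supplier. This is impossible, and hence $g_v(S_k)=0$ for some $k$.

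Now assign each label independently and uniformly to one of $f$ classes, and let $S_k$ be the complement of class $k$. These sets have empty intersection, and each is $q'$-biased. Thus $\Pr_{q'}[g_v=0]\ge1/f$. For $p\in[q,q']$, monotonicity gives both $\Pr_p[g_v=0]\ge1/f$ and $\mathbb E_p\,g_v\ge\xi/2$. The variance is therefore at least $(\xi/2)^2/f=s$.

*Proof of Claim 3:* Fix a good $v$. By (4) and Markov's inequality, $I^p(g_v)\le2/\Delta$ with probability at least $1/2$ over $p$. In that event, Claim 2 and Lemma 5 show that $a=a(v,p)$ has $I^p_a(g_v)\ge\tau$.

By linearity, $I^p_a(g_v)$ is the average of $I^p_{\pi_e^{-1}(a)}(h_u)$ over the edges at $v$. These numbers lie in $[0,1]$, so at least a $\tau/2$ fraction of them are at least $\tau/2$. With Claim 1, the overall probability is at least $\frac\xi2\cdot\frac12\cdot\frac\tau2=\zeta$.

We now define a random labeling, using one value of $p$ for all vertices. Give $v$ the label $a(v,p)$. Give $u$ a uniform label from the list $\{b:I^p_b(h_u)\ge\tau/2\}$, or any label if the list is empty.

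By (4) and Markov's inequality, $I^p(h_u)>2/(\zeta\Delta)$ has probability at most $\zeta/2$. Outside this event the list has at most $4/(\zeta\Delta\tau)$ members. By Claim 3, with probability at least $\zeta/2$ the list is this short and contains the label that satisfies $e$. The expected fraction of satisfied edges is therefore at least $\sigma_0=\zeta^2\Delta\tau/8$. ∎

Choose $\sigma<\sigma_0$, and then the corresponding $R$. By Lemmas 6 and 7 and inequality (5), a $\rho$-approximation distinguishes the Yes case from the No case. This proves the next theorem.

**Theorem 2.** *Let $f\ge2$ be fixed and let $\mathcal G$ be closed under gluing. Approximating $f$-TPP on networks over $\mathcal G$ within any constant $\rho<\Gamma_f(\mathcal G)$ is UG-hard, even when all prices are zero.*

Since the prices are zero, the theorem also covers $(\alpha,\rho)$-approximations of the bicriteria problem, for every $\alpha$. Combining it with Lemma 4 and Corollary 1 gives our main result.

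**Corollary 2.** *For every fixed $f\ge2$, the threshold of $f$-TPP on series-parallel networks is $4f/3$. In particular, every ratio below $4f/3$ is UG-hard for general metric travel costs.*

*Remark 1.* The formulation in [RS 99] relaxes the tour to a 2-edge-connected subgraph. If edges may be repeated, that relaxed problem has threshold exactly $f$ on series-parallel networks. The multigraph $H$ in Lemma 2 gives the upper bound. Theorem 2 for trees, where the two problems coincide, gives the lower bound. The factor $4/3$ is thus due entirely to requiring a tour.

### 3.2 Approximation

We now match Theorem 2 on other classes, without knowing the value of $\Gamma_f(\mathcal G)$. In the *prize-collecting TSP*, each market has a nonnegative penalty, and we minimize the length of a tour plus the penalties of the markets it misses. Assume that this problem has a polynomial-time approximation scheme on networks over $\mathcal G$. This holds for planar graphs and for graphs of bounded treewidth [BCE+ 11].

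Write $\Gamma=\Gamma_f(\mathcal G)$ and fix a rational $0<\epsilon<1/(2f)$. By Lemma 4, $\epsilon\Gamma<1$. Let $W$ range over the tours that use each edge at most twice; any tour can be reduced to such a tour on the same markets. Consider the following LP, in which $\lambda$ is a distribution on tours.

$$
\begin{aligned}
\min\ &\textstyle\sum_W c(W)\lambda_W+(1+\epsilon)\sum_{i,j}d_{ij}x_{ij}\\
\text{s.t. }&\textstyle\sum_W\lambda_W=1\\
&\textstyle\sum_{j\in M_i}x_{ij}=1 && i\in N\\
&\textstyle\sum_{W\not\ni j}\lambda_W\le(1+\epsilon)(1-x_{ij}) && i\in N,\ j\in M_i\qquad(7)\\
&\lambda,x\ge0.
\end{aligned}
$$

The slack in (7) absorbs the error of the approximation scheme. The algorithm is as follows.

1. Find a feasible $(\lambda,x)$ as in Lemma 8 below.
2. Buy each product $i$ from a supplier $j$ with $x_{ij}\ge1/f$. Let $K$ be the set of chosen markets.
3. Run the scheme with prohibitive penalties on $K$ and zero penalties elsewhere. This gives a tour through $K$ of length at most $(1+\epsilon)\mathrm{tsp}(K)$.

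Let $\mathrm{OPT}$ be the optimal cost of the $f$-TPP instance. The case $\mathrm{OPT}=0$ is easy to recognize and solve, so after scaling we assume $\mathrm{OPT}\ge1$.

**Lemma 8.** *A feasible $(\lambda,x)$ of value at most $(1+\epsilon)^2\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* We use approximate separation in the dual, as in [CV 02]. The dual maximizes $\nu+\sum_i\phi_i-(1+\epsilon)\sum_{i,j}y_{ij}$ over $y\ge0$ and free variables $\nu,\phi$, subject to

$$\phi_i\le(1+\epsilon)(d_{ij}+y_{ij})\quad(i\in N,\ j\in M_i),\qquad \nu\le c(W)+\sum_{i,j:\ j\notin W}y_{ij}\quad(\text{all }W).$$

Add the constraint that the objective is at least $Z$, and run the ellipsoid method [GLS 88]. At each point, first check the polynomially many explicit constraints. Then run the scheme with penalty $\sum_i y_{ij}$ on market $j$, and check the constraint of the tour it returns. Accept the point if no violation is found.

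Let an optimal solution use the tour $W^\circ$ and buy product $i$ at $j(i)\in W^\circ$. An accepted point satisfies

$$\nu\le(1+\epsilon)\Big(c(W^\circ)+\sum_{i,j:\ j\notin W^\circ}y_{ij}\Big),\qquad \phi_i\le(1+\epsilon)(d_{i,j(i)}+y_{i,j(i)}).$$

No variable $y_{ij}$ occurs twice in these bounds. So the objective at an accepted point is at most $(1+\epsilon)\mathrm{OPT}$.

Try $Z=1,\ 1+\epsilon,\ (1+\epsilon)^2,\dots$ until a run accepts no point. This happens for some $Z\le(1+\epsilon)^2\mathrm{OPT}$. That run produces polynomially many tours whose constraints, together with the explicit dual constraints, keep the objective below $Z$. The dual is feasible at the origin. By duality, the primal restricted to these tours has a solution of value below $Z$, and we compute it. ∎

**Lemma 9.** *The set $K$ satisfies $\mathrm{tsp}(K)\le\Gamma\,c(\lambda)/(1-\epsilon\Gamma)$, where $c(\lambda)=\sum_Wc(W)\lambda_W$.*

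*Proof.* By (7), a tour drawn from $\lambda$ misses a given market of $K$ with probability at most $(1+\epsilon)(1-1/f)$. Draw from $\lambda$ with probability $1/(1+\epsilon)$, and otherwise follow a shortest tour through $K$. This is a rota for $K$, of cost at most $c(\lambda)+\epsilon\,\mathrm{tsp}(K)$. Definition 1 gives $\mathrm{tsp}(K)\le\Gamma(c(\lambda)+\epsilon\,\mathrm{tsp}(K))$, and the lemma follows. ∎

The purchase cost is at most $f\sum d_{ij}x_{ij}$, and $f\le\Gamma$. By Lemmas 8 and 9, the total cost is at most $\Gamma(1+\epsilon)^3\,\mathrm{OPT}/(1-\epsilon\Gamma)$. Taking $\epsilon$ small and applying Theorem 2, we obtain the following.

**Theorem 3.** *Let $f\ge2$ be fixed. Suppose that $\mathcal G$ is closed under gluing and that the prize-collecting TSP has a polynomial-time approximation scheme on networks over $\mathcal G$. Then the threshold of $f$-TPP on these networks is $\Gamma_f(\mathcal G)$.*

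**Corollary 3.** *Let $f\ge2$ be fixed, and let $\mathcal G$ be the planar graphs or the graphs of treewidth at most $k$, for a fixed $k\ge2$. The threshold of $f$-TPP on networks over $\mathcal G$ is $\Gamma_f(\mathcal G)$, which lies in $[4f/3,\gamma f]$. If the subtour LP has integrality gap $4/3$, even by a nonconstructive proof, then this threshold is $4f/3$.*
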